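# PLUG-IN SAMPLE COMPLEXITY UNDER COARSE REWARD PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many noise levels a reward perturbation needs before an arbitrary solver of an empirical constrained MDP can be trusted. The existing plug-in analysis uses exponentially many, so as to remove almost all ties. We show that the ties need not be removed. With $K$ levels, $\tilde O\big(\frac{SAH^4}{\epsilon^2\zeta^2}(1+\frac{SH}{K^2})\big)$ samples suffice. The second term disappears already for $K=\tilde O\big(\frac{H^2}{\epsilon\zeta}\big)$, although exponentially many optimal policies may remain. A lower bound for every data-independent perturbation on a $K$-point grid matches both statements up to a factor $\tilde O(H)$ in $K$.

## 1 INTRODUCTION

Given a simulator, the most direct way to learn a policy is the **plug-in approach**: estimate a model and pass it to a planner. Without constraints, this is minimax optimal however the planner chooses among optimal policies (Agarwal et al., 2020). In a constrained MDP (CMDP) the choice matters. Two policies can have the same empirical reward and cost, while only one of them is feasible in the true model.

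Anonymous (n.d.) addresses this with a random perturbation taking values in a grid $\{\upsilon,2\upsilon,\dots,K\upsilon\}$. After the perturbation, each Lagrange multiplier has at most two optimal deterministic policies, and the optimal value functions have a polynomial covering number. This gives the sample complexity $\tilde O(SAH^4/(\epsilon^2\zeta^2))$ with any exact solver. The grid has $K=2S^2H^2A^{2SH+4}/\delta$ points, so each reward receives $\Omega(SH\log A)$ bits of noise, all of which the solver must resolve.

We study **how the sample complexity depends on $K$**. Our contributions are as follows.

- **Learning without uniqueness.** The same rate holds on grids much too coarse to give either uniqueness or a polynomial covering number.
- **A trade-off with a sudden drop.** For a fixed horizon, a coarse grid costs a factor $1+S/K^2$ in samples. This factor collapses to $1$ when $K$ passes $1/(\epsilon\zeta)$. Both statements are tight up to logarithms.
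- **Inexact solvers.** It is enough to resolve Q-values to accuracy $\tilde\Theta(\epsilon^2\zeta^2/H^3)$, which depends on $S$, $A$ and $1/\delta$ only through logarithms.

Throughout, $0<\epsilon\le H$, $0<\zeta\le1$ and $\Delta=\epsilon\zeta$. The logarithmic factor $\iota=O(\log\frac{SAH^2K}{\Delta\delta}+1)$ is specified in Algorithm 1.

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. Suppose that the Slater number is at least $\zeta$, that $N\ge c_1\iota^2H^3/\Delta^2$, and that*
$$K\ge \frac{c_1\iota^3H^2}{\Delta}\qquad\text{or}\qquad N\ge \frac{c_1\iota^6SH^4}{K^2\Delta^2}.$$
*Run Algorithm 1 with $N$ samples per triple $(s,a,h)$. With probability at least $1-\delta$, its linear program is feasible and every optimal solution is $\epsilon$-strictly-optimal. So is every acceptable inexact solution (Definition 1).*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $A\ge2$, $H\ge4$, $\zeta\le1/8$, and*
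$$K\le \frac{cH}{\Delta},\qquad \frac{H^2}{\Delta^2}\le N\le \frac{cSH^2}{K^2\Delta^2}.$$
*In Algorithm 1, allow any joint law of the noise on $\{\upsilon,\dots,K\upsilon\}^{SAH}$, any $0<\upsilon\le\Delta/(HK)$, any $0<\alpha\le\Delta/H^2$, and any $B'\le B$. These choices may depend on the inputs, but not on the samples. Then there is a CMDP with Slater number at least $\zeta$ on which, with probability at least $1/2$, the linear program is infeasible or has an optimal vertex that is not $\epsilon$-strictly-optimal.*

The resulting bounds on the grid size are:

| Requirement | Number of levels $K$ |
|---|---|
| Used by Anonymous (n.d.) | $2S^2H^2A^{2SH+4}/\delta$ |
| Necessary for at most two optimal policies per multiplier (Example 1) | $\Omega(SH)$ |
| Sufficient for the rate $\tilde O(SAH^4/\Delta^2)$ | $\tilde O(\min\{\sqrt{SH},\,H^2/\Delta\})$ |
| Necessary for that rate | $\tilde\Omega(\min\{\sqrt{S/H},\,H/\Delta\})$ |

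The last two rows differ by a factor $H$, which we do not close.

**Organization.** Section 2 fixes the setting. Section 3 gives the algorithm and the ideas behind its analysis. Section 4 proves both theorems.

### 1.1 Related Works

**Plug-in methods.** The unconstrained theory is developed by Azar et al. (2012), Agarwal et al. (2020), Li et al. (2024) and Zurek & Chen (2026). Li et al. introduced reward perturbation into this analysis. Vaswani et al. (2022) and Buckley et al. (2025) use it in primal-dual methods for discounted CMDPs. These perturbation arguments separate the best action from the others at every state, with a gap proportional to $\delta/(SA^2)$. The closest work is Anonymous (n.d.), whose algorithm we use with a different noise law.

**Isolation and overfitting.** Breaking ties with weights from a finite grid goes back to Mulmuley et al. (1987). Their grid grows linearly with the number of variables. Evaluating all policies at once costs an extra factor $S$ in samples (Yin & Wang, 2021), and empirical optimizers can also overfit in stochastic convex optimization (Feldman, 2016; Burla & Livni, 2026).

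**Borrowed techniques.** Conditioning on the dual solution of a linear program with random costs is an idea of Dyer et al. (1986). The behavior of Gumbel variables given their maximum is classical; see Maddison et al. (2014). Our evaluation lemma adapts the total-variance argument of Azar et al. (2012).

## 2 PRELIMINARIES

**Constrained MDPs.** There are $S$ states, $A$ actions, a horizon $H$, an initial state $s_{\rm ini}$ and transition laws $P_{s,a,h}$. Rewards and costs take values in $[0,1]$ and have means $R$ and $C$. A *node* is either $(s_{\rm ini},1)$ or a pair $(s,h)$ with $2\le h\le H$.

Write $V^{\pi,P}(g)$ for the expected sum of $g$ along an episode of policy $\pi$ in model $P$. Given a threshold $B$, let
$$V^*=\max\{V^{\pi,P}(R):V^{\pi,P}(C)\le B\}.$$
This is a linear program over occupancy measures. The achievable reward-cost pairs form the convex hull of the pairs of deterministic policies. The *Slater number* is $(B-\min_\pi V^{\pi,P}(C))/H$.

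**The learning problem.** A query at $(s,a,h)$ returns a fresh sample of the reward, cost and next state. A policy is *$\epsilon$-strictly-optimal* if $V^{\pi,P}(R)\ge V^*-\epsilon$ and $V^{\pi,P}(C)\le B$.

We assume that the Slater number is at least $\zeta$. Anonymous (n.d.) states a weaker hypothesis, but the last step of that proof needs a Slater number of order at least $\zeta$.

**Notations.** $\mathbb V(p,v)$ is the variance of $v$ under $p$. A *mixture* draws one policy before the episode begins. The symbol $O$ hides absolute constants, and $\tilde O$ also hides powers of $\iota$.

## 3 ALGORITHM AND TECHNIQUE OVERVIEW

### 3.1 Algorithm Description

We draw the noise from a discretized Gumbel law:
$$\mathbb P[\xi\le k]=\exp\big(-e^{-\theta(k-K/2)}\big),\qquad k\in\mathbb Z.\tag{1}$$
The uniform law is unsuitable for small $K$. If $A\gg K$, a choice offered in $A/2$ identical copies almost always receives the top level, which undoes the perturbation.

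> **Algorithm 1: Coarsely Perturbed Linear Programming**
>
> **Input:** $\epsilon,\zeta,\delta,B,K,N$.
>
> **Initialization:** $\upsilon=\frac{\Delta}{32HK}$, $\alpha=\frac{\Delta}{32H^2}$, $B'=B-\frac\Delta4$, $\iota=\ln\frac{1000SAH^2}{\upsilon\delta}$, $\theta=\frac{2\iota}K$.
>
> 1. Query each triple $N$ times and form the empirical means $\hat P,\hat R,\hat C$.
> 2. Draw independent $\xi_{s,a,h}$ from (1). Set $\varsigma_{s,a,h}=\upsilon\min\{K,\max\{1,\xi_{s,a,h}\}\}$.
> 3. Set $\tilde R=\hat R+\varsigma$, $\tilde C=\hat C-\varsigma$ and $\tilde P=(1-\alpha)\hat P+\frac\alpha S\mathbf 1$.
> 4. Return any maximizer of $V^{\pi,\tilde P}(\tilde R)$ subject to $V^{\pi,\tilde P}(\tilde C)\le B'$.

For $\lambda\in[0,1]$, let $U^\lambda$ and $Q^\lambda$ be the optimal value and Q-functions in model $\tilde P$ with reward
$$\lambda\tilde R-(1-\lambda)\tilde C=\lambda\hat R-(1-\lambda)\hat C+\varsigma.$$

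**Definition 1.** A Markov policy is *near-greedy* if there is a $\lambda\in[0,1]$ such that, at every node $x$, it plays only actions with $Q^\lambda(x,a)\ge U^\lambda(x)-\upsilon/2$. An output is *acceptable* if it is a mixture of near-greedy policies and is feasible and optimal in Step 4 up to additive errors $\Delta/8$.

### 3.2 Technique Summary

**Main difficulty.** On a coarse grid, ties cannot be avoided.

**Example 1.** Let $H\ge2$, and give all actions at a node the same deterministic successor. Action $1$ has $R=C=1$, and the other actions have $R=C=0$. Take any perturbation on the grid, with $K\upsilon\le1/2$, and put
$$D_x=\varsigma_{x,1}-\max_{a\ne1}\varsigma_{x,a}.\tag{2}$$
This takes at most $2K-1$ values, so at least $S(H-1)/(2K)$ nodes share a value $D$. All of them are tied at $\lambda=(1-D)/2$. There are therefore at least $2^{S(H-1)/(2K)}$ optimal policies for this multiplier. Any two of them have $\tilde R$-values at least $1/2$ apart at the last layer where they disagree.

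**What ties should cost.** Consider one transition to a uniformly random state. About $S/K$ successors are tied, and the solver can choose costly actions at those that were undersampled. They carry mass $1/K$ and have relative sampling error $\min\{1,\sqrt{S/N}\}$. This suggests an error proportional to $K^{-1}\min\{1,\sqrt{S/N}\}$. The difficulty over many steps is that a policy might steer toward tied states.

**Our solution.** Earlier decisions see later noise only through the value function. We show that, given the entire value function, ties are still rare and independent.

The solver can also steer by using one tie to reach another. We follow this process through the nodes with large visiting probability, and show that the expected number of possible sequences of choices halves at each step. Every optimal policy is therefore close to a *skeleton*, which differs from one reference policy at only $O(\iota)$ nodes. Skeletons are few enough for a union bound, and the remaining choices are seldom encountered.

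## 4 ANALYSIS

### 4.1 Basic Properties of Coarsely Perturbed Planning

The first lemma is Lemma 5 of Anonymous (n.d.). It holds for every perturbation and every $\alpha>0$.

**Lemma 1.** *For every optimal solution of Step 4, there is a $\lambda\in[0,1]$ such that the solution plays only maximizers of $Q^\lambda(x,\cdot)$ at every node $x$.*

*Proof.* No point of the convex set of perturbed reward-cost pairs is strictly better in both coordinates. A separating line gives a $\lambda$ for which the solution maximizes $V^{\pi,\tilde P}(\lambda\tilde R-(1-\lambda)\tilde C)$. Under $\tilde P$, every node is visited with positive probability, so a suboptimal action at any node would lower this value. ∎

By (1), the probability that Step 2 clips any variable is at most $2SAHe^{-\iota}$. In the rest of this subsection we use the unclipped noise $\varsigma=\upsilon\xi$.

Fix $\lambda$ and drop it from the notation. Let $\pi_0(x)$ be the smallest maximizer of $Q(x,\cdot)$, and define
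$$\mathcal N(x)=\{a\ne\pi_0(x):Q(x,a)>U(x)-\upsilon\},\qquad q=\frac{4\iota^2}{K}.$$
Call $x$ *tied* if $\mathcal N(x)\neq\emptyset$. Let $\mathcal G$ be the $\sigma$-field generated by the samples, $U$ and $\pi_0$.

**Lemma 2.** *Given $\mathcal G$, the sets $\mathcal N(x)$ are independent. If $q<1$, then outside an event in $\mathcal G$ of probability at most $SHe^{-\iota}$,*
$$\mathbb E\big[\,|\mathcal N(x)|\;\big|\;\mathcal G\big]\le q\quad\text{for all }x.$$

*Proof.* Fix the samples. Then $(U,\pi_0)$ takes countably many values. For a possible value $u$ of $U$ and a node $x=(s,h)$, put
$$m(x,a)=\lambda\hat R_{x,a}-(1-\lambda)\hat C_{x,a}+\tilde P_{x,a}^\top u_{h+1},\qquad u_{H+1}=0.$$
The Bellman equations have a unique solution. Hence specifying $U=u$ and $\pi_0$ amounts to requiring that $m(x,a)+\upsilon\xi_{x,a}$ be

- equal to $u(x)$ for $a=\pi_0(x)$;
- less than $u(x)$ for $a<\pi_0(x)$;
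- at most $u(x)$ for $a>\pi_0(x)$.

Each condition involves a single noise variable, so these variables stay independent.

Let $F_{x,a}$ be the distribution function of $m(x,a)+\upsilon\xi$, with $\xi$ drawn from (1). It satisfies $F_{x,a}(t-\upsilon)=F_{x,a}(t)^{e^\theta}$ for every real $t$. Thus, for $a\ne\pi_0(x)$,
$$\mathbb P[a\in\mathcal N(x)\mid\mathcal G]\le1-\frac{F_{x,a}(u(x)-\upsilon)}{F_{x,a}(u(x))}\le(e^\theta-1)\ln\frac1{F_{x,a}(u(x))}.$$
Summing over $a$ and writing $F_x=\prod_aF_{x,a}$ gives the bound $(e^\theta-1)\ln(1/F_x(U(x)))$.

Now $F_x$ is the distribution function of $U(x)$ given the samples and the noise of later layers. Therefore $\mathbb P[F_x(U(x))\le e^{-\iota}]\le e^{-\iota}$, and this event belongs to $\mathcal G$. Outside these events the bound is at most $(e^\theta-1)\iota\le2\theta\iota=q$, since $q<1$ implies $\theta<1$. ∎

**Lemma 3 (Skeletons).** *With probability at least $1-9SHe^{-\iota}$, both of the following hold.*

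1. *At most $2qSH+\iota$ nodes are tied.*
2. *Let $\pi$ be any deterministic policy with $\pi(x)\in\{\pi_0(x)\}\cup\mathcal N(x)$ for all $x$. There is a policy $\pi'$, obtained from $\pi_0$ by copying fewer than $2\iota$ actions of $\pi$, that visits $\{x:\pi(x)\ne\pi'(x)\}$ with probability at most $4qH\iota$ under both $P$ and $\hat P$.*

*Proof.* If $q\ge1$, both claims are trivial with $\pi'=\pi_0$. Otherwise condition on $\mathcal G$, outside the exceptional event of Lemma 2.

The number $n$ of tied nodes satisfies $\mathbb Ee^n\le e^{(e-1)qSH}$. So the first claim fails with probability at most $e^{-\iota}$.

For the second claim, let $d^\pi(x)$ be the sum of the probabilities that $\pi$ visits $x$ under $P$ and under $\hat P$. Then $\sum_xd^\pi(x)=2H$, and $d^\pi(x)$ depends only on the actions of $\pi$ in layers before that of $x$. Put $\tau=4qH$. Call $x$ *heavy* for $\pi$ if $d^\pi(x)\ge\tau$, and *light* otherwise. Each policy has at most $1/(2q)$ heavy nodes.

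Order the nodes layer by layer. A *candidate* is a sequence $(x_1,a_1),\dots,(x_k,a_k)$ with $k\ge0$ and $x_1<\dots<x_k$, such that $x_i$ is heavy for $\pi_{i-1}$. Here $\pi_i$ is $\pi_{i-1}$ with its action at $x_i$ replaced by $a_i$. The set of candidates is determined by $\mathcal G$. A candidate is *available* if $a_i\in\mathcal N(x_i)$ for all $i$.

A candidate can be extended at no more than $1/(2q)$ nodes, and at each of them $\sum_a\mathbb P[a\in\mathcal N(x)]\le q$. Independence and induction give
$$\sum_{\text{candidates of length }k}\mathbb P[\text{available}]\le2^{-k}.\tag{3}$$
Prefixes of available candidates are available. Taking $k=\lceil2\iota\rceil$, we see that all available candidates have length below $2\iota$, except with probability $e^{-\iota}$.

For a fixed candidate, define
$$Y=\sum_{x\text{ light for }\pi_k}d^{\pi_k}(x)\,\mathbb I[x\text{ is tied}].$$
Every $x_i$ is heavy for $\pi_k$, so $Y$ is independent of availability. Each weight in $Y$ is below $\tau$, which gives
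$$\mathbb Ee^{Y/\tau}\le\exp\big((e-1)q\cdot2H/\tau\big)<3.$$
Apply Markov's inequality and sum (3) over $k$. Except with probability $6e^{-\iota}$, every available candidate has $Y\le\tau\iota$.

Now take $\pi$ as in the statement. Start from $\pi_0$ and scan the nodes in order. Copy $\pi(x)$ whenever it differs from $\pi_0(x)$ and $x$ is heavy for the current policy. The changes form an available candidate; let $\pi'$ be its final policy. Every node where $\pi'$ still differs from $\pi$ is tied and light for $\pi'$. The probability of visiting such a node is at most $Y\le4qH\iota$ in either model.

The failure probabilities sum to at most $(SH+8)e^{-\iota}$. ∎

### 4.2 Sample Complexity Bounds (Proof of Theorem 1)

**Concentration event.** Call a data-dependent deterministic policy *adapted* if its actions at layer $h$ depend only on the noise and on the samples from layers $h,\dots,H$. The reference policy $\pi_0$ is adapted. It remains so after any fixed list of action changes.

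For a set $T$ of nodes and a function $g$, let $G_T$ be the sum of $g$ from the first visit to $T$ onward. Set $G_T=0$ if $T$ is never visited. The next lemma is proved in Appendix B.

**Lemma 4.** *Fix an adapted policy $\pi$, a set $T$, a function $g$ with values in $[0,1]$, and $t>0$. Put $Z=H\iota+2t$. Let $\rho$ be the larger of the probabilities that $\pi$ visits $T$ under $P$ and under $\hat P$. With probability at least $1-e^{-t}$,*
$$\big|\mathbb E_{\pi,P}G_T-\mathbb E_{\pi,\hat P}G_T\big|\le4H\min\Big\{\rho,\sqrt{\rho Z/N}\Big\}.$$

**Lemma 5 (Uniform evaluation).** *With probability at least $1-\delta/2$, every near-greedy policy $\pi$ and each $g\in\{R,C\}$ satisfy*
$$\big|V^{\pi,P}(g)-V^{\pi,\hat P}(g)\big|=O\bigg(\iota\sqrt{\frac{H^3}N}+\frac{\iota^3H^2}K\min\Big\{1,\sqrt{\frac SN}\Big\}\bigg).\tag{4}$$

*Proof.* Choose $\Lambda\subset[0,1]$ with $|\Lambda|\le10H/\upsilon$ such that every multiplier is within $\upsilon/(16H)$ of $\Lambda$. By the definition of $\iota$, we have $SAH|\Lambda|e^{-\iota}\le\delta/100$.

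Assume that no clipping occurs and that Lemma 3 holds for each $\lambda\in\Lambda$. We also apply Lemma 4, with $t=3k\iota$, to all of the following:

- each $\lambda\in\Lambda$, each $g\in\{R,C\}$ and each integer $k\ge1$;
- each fixed list of at most $k$ changes to the reference policy for $\lambda$;
- each set $T$ of at most $k$ nodes.

For a given $k$, there are at most $e^{2k\iota}$ choices of the list and the set. These applications therefore fail with total probability at most $2|\Lambda|\sum_{k\ge1}e^{-k\iota}\le4|\Lambda|e^{-\iota}$. All the failure probabilities together are below $\delta/2$.

The functions $U^\lambda$ and $Q^\lambda$ are $2H$-Lipschitz in $\lambda$. So a near-greedy policy uses only actions with gap at most $3\upsilon/4$ at some $\lambda\in\Lambda$. These actions lie in $\{\pi_0(x)\}\cup\mathcal N(x)$. Drawing an action for each node in advance writes the policy as a mixture of deterministic policies, with the same weights in both models. It suffices to treat a deterministic $\pi$.

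Let $\pi'$ be its skeleton from Lemma 3. Lemma 4, with $T$ the initial node and $k=\lceil2\iota\rceil$, gives
$$\big|V^{\pi',P}(g)-V^{\pi',\hat P}(g)\big|=O\big(\iota\sqrt{H^3/N}\big).\tag{5}$$

Next let $T=\{x:\pi(x)\ne\pi'(x)\}$. The two policies act identically until they reach $T$. Hence, for $P'\in\{P,\hat P\}$,
$$V^{\pi,P'}(g)-V^{\pi',P'}(g)=\mathbb E_{\pi,P'}G_T-\mathbb E_{\pi',P'}G_T.\tag{6}$$
For the same reason, both policies have $\rho\le\min\{1,4qH\iota\}$.

The set $T$ consists of tied nodes, and both policies differ from $\pi_0$ only at tied nodes. We may therefore use $k=\lceil2qSH+\iota\rceil$, for which $Z=O(H\iota^2+qSH\iota)$. By Lemma 4, passing from $P$ to $\hat P$ changes each term on the right of (6) by at most
$$4H\min\{\rho,\sqrt{\rho Z/N}\}=O\Big(\iota\sqrt{H^3/N}+qH^2\iota\min\{1,\sqrt{S/N}\}\Big).$$
Add (5) and substitute $q=4\iota^2/K$. ∎

**Proof of Theorem 1.** Mix an optimal policy of the true CMDP with a minimum-cost policy, giving the latter weight $\epsilon/(2H)$. The result has reward at least $V^*-\epsilon/2$ and cost at most $B-\Delta/2$. By Carathéodory's theorem, the same pair is attained by a mixture $\bar\pi$ of three fixed deterministic policies.

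Apply Lemma 4 to these three policies and each $g\in\{R,C\}$, with $t=\iota$ and $T$ the initial node. This shows that $\bar\pi$ also satisfies (4). Hoeffding's inequality bounds every entry of $|\hat R-R|$ and $|\hat C-C|$ by $\sqrt{\iota/N}$. These events and that of Lemma 5 hold together with probability at least $1-\delta$.

For $c_1$ large, the hypotheses make the sum of (4) and $H\sqrt{\iota/N}$ at most $\Delta/16$. The noise changes any value by at most $HK\upsilon=\Delta/32$. Replacing $\hat P$ by $\tilde P$ changes the value of a $[0,1]$-valued function by at most $\alpha H^2=\Delta/32$. Consequently,
$$|V^{\pi,\tilde P}(\tilde R)-V^{\pi,P}(R)|\le\frac\Delta8,\qquad|V^{\pi,\tilde P}(\tilde C)-V^{\pi,P}(C)|\le\frac\Delta8$$
for $\pi=\bar\pi$ and for every mixture of near-greedy policies.

In particular, $\bar\pi$ is feasible in Step 4. Every acceptable output $\pi$ then satisfies
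$$V^{\pi,P}(C)\le B'+\frac\Delta8+\frac\Delta8=B,\qquad V^{\pi,P}(R)\ge V^*-\frac\epsilon2-\frac{3\Delta}8\ge V^*-\epsilon.$$
Exact solutions are acceptable by Lemma 1. ∎

### 4.3 Lower Bound (Proof of Theorem 2)

The construction develops Example 1 of Anonymous (n.d.). Put $H'=H-2\ge H/2$ and $B=H'/4$. We use two kinds of instances, which share the following structure:

- All rewards and costs are deterministic, and are zero unless specified.
- At layer $2$, action $1$ leads to state $1$, and every other action leads to state $2$.
- From layer $3$ onward, all states are absorbing.

The noise and the mixing together change a value by at most $HK\upsilon+\alpha H^2\le2\Delta$.

**Case i: $B'<B-6\Delta$.** Let the first transition go to state $1$. For $h\ge3$, give state $1$ reward $1$ and cost $(B+\zeta H)/H'$. Give the other states cost $(B-\zeta H)/H'$.

A policy that plays action $1$ at node $(1,2)$ with probability $f$ has reward $H'f$ and cost $B+(2f-1)\zeta H$. So the Slater number is $\zeta$ and $V^*=H'/2$. The empirical model is exact, and feasibility in Step 4 forces $(1-2f)\zeta H>4\Delta$. Every feasible solution therefore loses more than $2\epsilon H'/H\ge\epsilon$ in reward.

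**Case ii: $B-6\Delta\le B'\le B$.** Draw $b$ uniformly from $[1/4,3/4]$, independently of the noise. At layer $1$, action $1$ has $(R,C)=(1,0)$ and all other actions have $(R,C)=(0,1)$. Every action there leads to the uniform distribution $p$ on the states. For $h\ge3$, state $1$ has $(R,C)=(1,1/(4b))$. The Slater number is $B/H\ge1/8$.

*Structure of an optimal solution.* For every $\lambda$, the values at layer $2$ differ by at most $K\upsilon\le c<1/2$. At layer $1$, action $1$ leads by $1$ in unperturbed Lagrangian reward. By Lemma 1, every optimal solution plays it. Let $\hat p$ and $\tilde p=(1-\alpha)\hat p+\alpha p$ be its empirical and mixed transition laws.

Write $f_s$ for the probability of action $1$ at $(s,2)$, and put $y=\sum_s\tilde p_sf_s$. The perturbed reward and cost are within $2\Delta$ of $1+H'y$ and $By/b$. The constant choice $f_s=b(1-8\Delta/B)$ is feasible. Comparing an optimal solution with this choice, and using its own feasibility, gives
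$$|y-b|\le72\Delta/H.\tag{7}$$
The true cost is $(B/b)\sum_sp_sf_s$. So it suffices to find an optimal solution with $\sum_sp_sf_s>b$.

Define $D_s$ at node $(s,2)$ by (2). The Q-value of action $1$ minus the best other Q-value equals $D_s$ plus a term independent of $s$. Thus an optimal solution has $f_s=1$ when $D_s$ is above some threshold, and $f_s=0$ when it is below.

*A large tied group.* Group the states by $D_s$. Lay the groups out in decreasing order as consecutive intervals of $[0,1]$, giving each state length $1/S$. There are at most $2K$ endpoints. Put $w=1/(80K)$. With probability at least $9/10$, the point $b$ is at distance at least $w$ from every endpoint. Condition on such a pair $(\varsigma,b)$.

Let $I$ be the group whose interval contains $b$, and let $I_+$ be the union of the earlier groups. Then
$$p(I_+)+w\le b\le p(I_+\cup I)-w.\tag{8}$$
The hypotheses imply $S\ge K^2/c$ and $N\ge K^2/c^2$. For small $c$, we can therefore fix $J\subset I$ with $w/8\le p(J)\le w/4$. Set
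$$\Gamma=\sum_{s\in J}(p_s-\hat p_s)_+,\qquad\mu=\min\{1,\sqrt{S/N}\},\qquad\eta=4/\sqrt N.$$
Lemma 7 gives $\mathbb E\Gamma\ge w\mu/64$. For small $c$ we also have $\eta\le w\mu/400$ and $72\Delta/H\le w/4$.

Changing one sample changes each of $\Gamma$, $\hat p(I_+)$, $\hat p(J)$ and $\hat p(I\setminus J)$ by at most $1/N$. By Lemma 6 and Chebyshev's inequality, all four lie within $\eta$ of their means with probability at least $3/4$. On this event, (7) and (8) give
$$\tilde p(I_+)+\tilde p(J)\le y\le\tilde p(I_+)+\tilde p(I\setminus J).\tag{9}$$
Since $\tilde p(J)>0$, the threshold falls on the group $I$. Hence $f=1$ on $I_+$ and $f=0$ outside $I_+\cup I$.

*An infeasible optimum.* On $J$, replace $f_s$ by $\mathbb I[\hat p_s<p_s]$. On $I\setminus J$, use the constant that leaves $y$ unchanged; it lies in $[0,1]$ by (9). Assign the remaining probability at each state to an action of largest noise among $a\ne1$, as every optimal solution does.

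The perturbed state distribution at layer $3$ is unchanged. So is the expected noise at layer $2$, because $D_s$ is constant on $I$. The new solution is therefore optimal. It satisfies
$$\sum_sp_sf_s-y=(1-\alpha)\sum_s(p_s-\hat p_s)f_s\ge\frac12\Big(\frac{w\mu}{64}-3\eta\Big)\ge\frac{w\mu}{256}.$$
The hypotheses give $\mu\ge K\Delta/(\sqrt c\,H)$. For small $c$, the last bound exceeds $72\Delta/H$. By (7), the true constraint is violated.

On the optimal face, the true cost is linear in the occupancies $\tilde p_sf_s$. So some optimal vertex also violates the constraint. This happens with probability at least $\frac9{10}\cdot\frac34>\frac12$, and averaging over $b$ yields a fixed instance. ∎

## 5 CONCLUSION

A reward perturbation can make black-box constrained planning reliable while leaving exponentially many optimal policies. For a fixed horizon, the number of levels needed is $\min\{\sqrt S,1/(\epsilon\zeta)\}$ up to logarithms. Two questions remain. One is the factor $H$ between our bounds on $K$: the upper bound allows every tie along an episode to change the return by order $H$. The other is whether the same trade-off holds in discounted CMDPs, where samples are reused across time steps.

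## REFERENCES

A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

Anonymous. Plug-in sample complexity for constrained reinforcement learning. Manuscript under review, n.d.

M. G. Azar, R. Munos, and B. Kappen. On the sample complexity of reinforcement learning with a generative model. arXiv:1206.6461, 2012.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. Buckley, K. Papathanasiou, and A. Spanopoulos. Primal-dual sample complexity bounds for constrained Markov decision processes with multiple constraints. arXiv:2503.06751, 2025.

T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

M. Dyer, A. Frieze, and C. McDiarmid. On linear programs with random costs. *Mathematical Programming*, 35, 1986.

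V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 72(1), 2024.

C. Maddison, D. Tarlow, and T. Minka. A\* sampling. *NeurIPS*, 2014.

K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

S. Vaswani, L. F. Yang, and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*, 2022.

M. Yin and Y.-X. Wang. Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. *NeurIPS*, 2021.

M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

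## A TECHNICAL LEMMAS

**Lemma 6 (Hoeffding, Bernstein and Efron–Stein; see Boucheron et al., 2013).** *Let $\bar X$ be the average of $N$ i.i.d. variables in $[0,L]$ with variance $v$. For $z>0$, each of the bounds*
$$|\bar X-\mathbb E\bar X|\le L\sqrt{z/(2N)},\qquad|\bar X-\mathbb E\bar X|\le\sqrt{2vz/N}+Lz/N$$
*fails with probability at most $2e^{-z}$. Moreover, if a function of $N$ independent variables changes by at most $1/N$ when one variable changes, then its variance is at most $1/N$.*

**Lemma 7.** *If $S\ge2$ and $X\sim\mathrm{Bin}(N,1/S)$, then $\mathbb E(1/S-X/N)_+\ge\frac1{8S}\min\{1,\sqrt{S/N}\}$.*

*Proof.* Let $Y=X-N/S$ and $v=\mathbb EY^2\ge N/(2S)$. The fourth moment satisfies $\mathbb EY^4\le v+3v^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{v^{3/2}}{\sqrt{v+3v^2}}\ge\frac12\min\{v,\sqrt v\}.$$
The quantity in the statement equals $\mathbb E|Y|/(2N)$. ∎

## B MISSING PROOFS

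### B.1 Proof of Lemma 4

Let $\phi^1_h(s)$ be the value of $\pi$ for $g$ from $(s,h)$ under $\hat P$. Let $\phi^0_h(s)$ be the corresponding expectation of $G_T$ for an episode started at $(s,h)$. Set $\phi^0_{H+1}=\phi^1_{H+1}=0$. Both functions take values in $[0,H]$. They depend only on the noise and on the samples from layers $h,\dots,H$.

Let $z_h$ be the least $z\ge0$ such that, for all $s$, $a$ and $i\in\{0,1\}$,
$$\big|(P_{s,a,h}-\hat P_{s,a,h})^\top\phi^i_{h+1}\big|\le\sqrt{\frac{2z\,\mathbb V(P_{s,a,h},\phi^i_{h+1})}N}+\frac{Hz}N.$$
Given the noise and the samples of later layers, Lemma 6 yields $\mathbb P[z_h>z]\le4SAe^{-z}$. The conditional expectation of $e^{z_h/2}$ is therefore at most
$$\int_0^\infty\min\{1,4SA/r^2\}\,dr=4\sqrt{SA}\le e^{\iota/2}.$$
Iterating over the layers gives $\mathbb E\exp(\frac12\sum_hz_h)\le e^{H\iota/2}$. Hence $\sum_hz_h\le Z$ with probability at least $1-e^{-t}$. Fix samples and noise for which this holds.

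Both expectations in the lemma lie in $[0,\rho H]$. This proves the claim when $Z>\rho N/8$, so assume $Z\le\rho N/8$.

Run $\pi$ in the true model. Let $i_h$ indicate that $T$ has been visited by step $h$, with $i_0=0$. Write $P_h$, $\hat P_h$ and $g_h$ for the entries at $(s_h,a_h,h)$. The Bellman equations read
$$\phi_h^{i_{h-1}}(s_h)=i_hg_h+\hat P_h^\top\phi_{h+1}^{i_h}.$$
Summing them gives $G_T-\mathbb E_{\pi,\hat P}G_T=M+\Xi$, where
$$M=\sum_h\big(\phi^{i_h}_{h+1}(s_{h+1})-P_h^\top\phi^{i_h}_{h+1}\big),\qquad\Xi=\sum_h(P_h-\hat P_h)^\top\phi^{i_h}_{h+1}.$$

The terms of $M$ are martingale differences. Thus $\mathbb EM=0$ and $\|M\|_2^2=\mathbb E\sum_h\mathbb V(P_h,\phi^{i_h}_{h+1})$, with norms taken over the episode. Cauchy–Schwarz gives
$$\|\Xi\|_2\le\sqrt{2Z/N}\,\|M\|_2+HZ/N.$$
Since $M$ is the centered version of $G_T-\Xi$, we also have
$$\|M\|_2\le\|G_T\|_2+\|\Xi\|_2\le H\sqrt\rho+\|\Xi\|_2.$$
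Combining these bounds and using $\sqrt{2Z/N}\le1/2$ yields
$$\|\Xi\|_2\le2H\sqrt{2\rho Z/N}+2HZ/N\le4H\sqrt{\rho Z/N}.$$
The difference of expectations in the lemma equals $\mathbb E\Xi$, and $\sqrt{\rho Z/N}\le\rho$ in the present case. This proves the claim. ∎
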